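\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\NPDF}{\mathcal{N}}
\newcommand{\Gt}{\widetilde{\mathbf G}}
\newcommand{\yt}{\widetilde{y}}
\newcommand{\Rsp}{\mathcal{R}}
\newcommand{\Ssp}{\mathcal{S}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\ks}{\kappa_\star}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\err}{\mathrm{err}}

\title{Uniform Deviation in Minimum-Kurtosis Projection Pursuit:\\
An Exact Law for Direction Recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A search for the projection of lowest kurtosis is misled by directions whose sample kurtosis falls below its population value. We determine the size of these downward deviations for $n$ observations of a Gaussian mixture searched over a $d$-dimensional subspace. They are $O(\sqrt{d/n})$, with or without clipping. As soon as $d$ and $n/d$ diverge, their supremum over any set, with any deterministic drift, agrees to first order with that of a Gaussian process. This holds although the upward deviations of the unclipped criterion remain of larger order until $n\asymp d^3$. Two exact laws follow. The deepest spurious minimum in a Gaussian complement has depth $(8.79\ldots)\sqrt{d/n}$. For a balanced two-component mixture with excess kurtosis $\ks$, the global minimizer is asymptotically uninformative when $n\ks^2/d$ is below a constant $\Lambda_c\approx47.4$. At $\Lambda_c$ its standardized angle $\theta$ to the discriminant jumps to about $26^\circ$, and afterwards it satisfies $\cos^4\theta\sin^2\theta=6d/(n\ks^2)$. No affine-equivariant estimator does better. The $(d/n)^{1/8}$ gain threshold, which Grozavescu and Girolami obtained as a sufficient condition up to logarithms, is therefore tight, and we compute its constant.
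\end{abstract}

\section{Introduction}
\label{sec:intro}

Minimum-kurtosis projection pursuit looks for clusters by minimizing the sample kurtosis of a one-dimensional projection. The informative direction competes with every other direction in the searched subspace, and some of these have low sample kurtosis by chance. Recovery depends on how deep the deepest accidental minimum is.

\citet{gg2026} study this competition for whitened observations
\[
\yt=\Gt z+\tilde\eps,\qquad \tilde\eps\sim\NPDF(0,I_p),
\]
where $z$ is a Gaussian mixture. Let $d$ be the searched dimension, $\sigma$ a sub-Gaussian scale, and $\hat\kappa_T$ the sample excess kurtosis with projections clipped at $T=\sigma\sqrt{8\log n}$. Their main theorem states that, for $n\gtrsim\sigma^8(\log n)^3L_n$ and with probability $1-\delta$,
\begin{equation}
\sup_u|\hat\kappa_T(u)-\kappa(u)|\le C\sigma^{10}\Big[(\log n)^{3/2}\sqrt{\tfrac{L_n}{n}}+(\log n)^2\tfrac{L_n}{n}\Big],
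\qquad L_n=d\log(3n)+\log\tfrac{12}{\delta}.
\label{eq:old}
\end{equation}
They deduce that $n\gtrsim d(\log n)^4/(\ks^2\sin^4\theta_0)$ observations, times model-dependent factors, locate the discriminant to within an angle $\theta_0$. For the unclipped criterion used in their experiments, their sufficient sample size is quadratic in $d$. They leave open a lower bound for the empirical minimizer, the true dependence on $d$, and the depth of the spurious minima.

We replace \eqref{eq:old} by an asymptotic equality and use it to answer these three questions. The starting point is that the two signs of the deviation behave differently. A single observation can raise the sample kurtosis in some direction by $d^2/n$, but no small group of observations can lower it much. The downward deviations are collective, and we show that their extremes are Gaussian once $n/d\to\infty$, however slowly. For a weakly separated mixture, the search then has the same limiting behavior as maximum likelihood for a spiked Gaussian tensor of order four, which was solved by \citet{jlm2020}.

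Our contributions are as follows.
\begin{itemize}\itemsep2pt
\item We give the optimal order of the uniform deviation at every admissible clipping level, including no clipping (Theorem~\ref{thm:conc}). Our main theorem gives the exact first-order value of the downward deviation (Theorem~\ref{thm:exact}). Both allow any number of components.
\item For two balanced components, we prove upper and lower bounds on the error of the unclipped minimizer that match up to constants (Theorem~\ref{thm:rate}). In the setting of \citet{gg2026}, the sample size of the restricted search is of order $d/(\ks^2\sin^2\theta_0)$.
\item We find the limiting angle of the minimizer, its discontinuous transition, and the constant in the gain threshold (Theorem~\ref{thm:law} and Corollary~\ref{cor:gain}). The limiting angle is optimal among affine-equivariant estimators (Proposition~\ref{prop:opt}).
\end{itemize}

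The orders in Theorem~\ref{thm:conc} have close precedents for moments and cumulants, described in Section~\ref{sec:related}. Theorems~\ref{thm:exact} and~\ref{thm:law} are the main advance over that literature. All proofs are in Appendix~\ref{app:proofs}.

\section{Setup and Gaussian reference}
\label{sec:setup}

Let $\yt_1,\dots,\yt_n$ be independent copies of $\yt=\Gt z+\tilde\eps$, where $z\sim\sum_{k\le M}\pi_k\NPDF(\mu_k,\Sigma_k)$ is independent of $\tilde\eps$. The signal subspace is $\Rsp=\operatorname{col}(\Gt)$, of dimension $r$. The search runs over the unit vectors of a deterministic subspace $\Ssp\subseteq\Rb^p$ of dimension $d$.

\paragraph{The criterion.}
Write $\kappa(u)$ for the excess kurtosis of $u^\top\yt$. With $\varphi_T(x)=\operatorname{sign}(x)\min(|x|,T)$ and $\bar y$ the sample mean, put
\[
\hat m_{j,T}(u)=\frac1n\sum_i\varphi_T\big(u^\top(\yt_i-\bar y)\big)^j,
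\qquad
\hat\kappa_T(u)=\frac{\hat m_{4,T}(u)}{\hat m_{2,T}(u)^2}-3 .
\]
Let $\sigma$ satisfy $\Pr(|u^\top(\yt-\Eb\yt)|>t)\le2e^{-t^2/2\sigma^2}$ for all $t\ge0$ and all unit $u\in\Ssp$. We call $T$ \emph{admissible} if
\[
\sigma\sqrt{8\log(n/d)}\le T\le\infty .
\]
This covers the level in \eqref{eq:old} and the ordinary sample kurtosis $\hat\kappa=\hat\kappa_\infty$.

\paragraph{Standardized coordinates.}
Identify $\Ssp$ with $\Rb^d$, let $\Sigma\succeq I$ be the covariance of the projected observation $\Pi_\Ssp\yt$, and set
\[
X=\Sigma^{-1/2}\Pi_\Ssp(\yt-\Eb\yt),\qquad w=\Sigma^{1/2}u/\|\Sigma^{1/2}u\| .
\]
The map $u\mapsto w$ is a bijection of the sphere, and we also regard $\kappa$ and $\hat\kappa_T$ as functions of $w$. Put $m_j(w)=\Eb\ip wX^j$. These coordinates are used only in the analysis.

\paragraph{The balanced model.}
For direction recovery we take $M=2$, $\pi_1=\pi_2$, $\Sigma_1=\Sigma_2$ and $d\ge2$, with nonzero projected gap $D=\Pi_\Ssp\Gt(\mu_1-\mu_2)$. Let $v$ be the unit vector along $\Sigma^{-1/2}D$ and let $\rho=\|\Sigma^{-1/2}D\|^2/4\in(0,1)$. Then
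\begin{equation}
X=\xi v+X^\perp,\qquad \xi=\sqrt\rho\,\zeta+\sqrt{1-\rho}\,g,
\label{eq:balanced}
\end{equation}
where $\zeta$ is a fair sign, $g\sim\NPDF(0,1)$, $X^\perp$ is standard Gaussian on $v^\perp$, and the three are independent. Since cumulants add,
\[
\kappa(w)=\ks\ip wv^4,\qquad \ks=-2\rho^2 .
\]
The population minimizer is Fisher's direction $u_\star\propto\Sigma^{-1}D$. We measure error by the standardized angle $\theta=\arccos|\ip wv|$, so that $\cos\theta$ is the absolute correlation of $u^\top\yt$ and $u_\star^\top\yt$. The Euclidean angle between the two lines is written $\angle(u,u_\star)$.

An estimator of a line in $\Ssp$ is \emph{equivariant} if it depends only on the projected data, and applying an invertible map $y\mapsto Ay+b$ to these data multiplies its output by $A^{-\top}$. For $n>3d$, the minimizer of $\hat\kappa$ is almost surely unique up to sign (Lemma~\ref{lem:unique}), and hence equivariant.

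\paragraph{Gaussian reference.}
Let $W\in(\Rb^d)^{\otimes4}$ have independent $\NPDF(0,1)$ entries. Let $v$ be independent and uniform on the sphere, and put $Y=\lambda\sqrt d\,v^{\otimes4}+W$. Define
\[
f_\lambda(t)=\lambda^2t^4+\log(1-t)+t,\qquad
\lambda_c=\sup\Big\{\lambda\ge0:\ \sup_{0\le t<1}f_\lambda(t)\le0\Big\}.
\]
Let $q=q(\lambda)$ be $0$ for $\lambda<\lambda_c$, and the maximizer of $f_\lambda$ for $\lambda>\lambda_c$. We use two limits from \citet{jlm2020}, the second of which builds on \citet{lesieur2017}. As $d\to\infty$,
\begin{align}
\frac1{\sqrt d}\max_{\|w\|=1}\ip Y{w^{\otimes4}}&\longrightarrow\En(\lambda)=
\begin{cases}\En_0,&\lambda\le\lambda_c,\\[2pt] 2(1+\lambda^2q^3)/\sqrt{1+4\lambda^2q^3},&\lambda>\lambda_c,\end{cases}
\label{eq:jlm1}\\
\Eb\big\|\Eb[v^{\otimes4}\mid Y]\big\|^2&\longrightarrow q(\lambda)^4\qquad(\lambda\ne\lambda_c).
\label{eq:jlm2}
\end{align}
The first limit holds almost surely, and in mean by Gaussian concentration. The constant $\En_0$ is the ground-state energy of the pure spherical $4$-spin model \citep{abc2013}.

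For $\lambda>\lambda_c$, $q$ is the root in $(2/3,1)$ of
\begin{equation}
4\lambda^2q^2(1-q)=1 .
\label{eq:q}
\end{equation}
As $\lambda\downarrow\lambda_c$ it decreases to the root $q_c\in(2/3,1)$ of $q^2/(4(1-q))+q+\log(1-q)=0$. Numerically,
\[
\En_0\approx1.794,\qquad q_c\approx0.8045,\qquad
\Lambda_c:=24\lambda_c^2\approx47.4,\qquad \theta_c:=\arccos\sqrt{q_c}\approx26.2^\circ .
\]

\section{Finite-sample search and spurious minima}
\label{sec:theory}

Kurtosis is scale invariant, so the relevant tail parameter is that of the standardized projections.

\begin{lemma}[Scale-free tails]
\label{lem:tails}
With $K=2/\sqrt{\min_k\pi_k}$, every unit $w$ satisfies $\Pr(|\ip wX|>t)\le2e^{-t^2/K^2}$ for all $t\ge0$.
\end{lemma}

From now on $C$ and $c$ are positive constants that depend only on $K$. In the balanced model they are absolute, whatever the operator and the separation.

\begin{theorem}[Uniform concentration at every clipping level]
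\label{thm:conc}
Let $\delta\in(0,1)$, $L=d+\log(1/\delta)$ and $n\ge CL$. With probability at least $1-\delta$, for all unit $u\in\Ssp$ and all admissible $T$,
\begin{equation}
-C\sqrt{\frac Ln}\ \le\ \hat\kappa_T(u)-\kappa(u)\ \le\ C\bigg[\sqrt{\frac Ln}+\min(T^2,L)\,\frac Ln\bigg].
\label{eq:conc}
\end{equation}
\end{theorem}

At the clipping level of \eqref{eq:old}, the two-sided bound becomes $C[\sqrt{L/n}+\sigma^2(\log n)L/n]$. The lower bound does not involve $T$, and the next theorem identifies its constant. Let
\[
\psi_w(x)=x^4-2m_4(w)x^2-4m_3(w)x ,
\]
which is the influence function of kurtosis up to an additive constant.

\begin{theorem}[Exact downward deviation]
\label{thm:exact}
Consider a sequence of models with $K$ bounded, $d\to\infty$, $n/d\to\infty$ and $T$ admissible. Let $Z$ be a continuous centered Gaussian process on $S^{d-1}$ with
\begin{equation}
\Eb Z(w)Z(w')=\operatorname{Cov}\big(\psi_w(\ip wX),\psi_{w'}(\ip{w'}X)\big).
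\label{eq:cov}
\end{equation}
For any deterministic nonempty sets $U\subseteq S^{d-1}$ and bounded functions $h:U\to\Rb$, which may change along the sequence,
\begin{equation}
\sup_{w\in U}\Big\{\sqrt{\tfrac nd}\,\big(\kappa(w)-\hat\kappa_T(w)\big)+h(w)\Big\}
-\Eb\sup_{w\in U}\Big\{\frac{Z(w)}{\sqrt d}+h(w)\Big\}\longrightarrow0
\label{eq:exact}
\end{equation}
in probability. The same is true if \eqref{eq:cov} holds only up to a uniform $o(1)$ error, provided $\Eb(Z(w)-Z(w'))^2\le C\|w-w'\|^2$.
\end{theorem}

Taking $h=0$ gives the largest downward deviation. Taking $h=-\sqrt{n/d}\,\kappa$ gives the minimum of the criterion over $U$, up to $o_P(\sqrt{d/n})$.

\subsection{Spurious minima and sharpness}

\begin{proposition}[Depth in the Gaussian complement]
\label{prop:depth}
Let $\Ssp\subseteq\Rsp^\perp$, so that $\kappa\equiv0$. If $d\to\infty$, $n/d\to\infty$ and $T$ is admissible, then
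\begin{equation}
\min_u\hat\kappa_T(u)=-\big(\sqrt{24}\,\En_0+o_P(1)\big)\sqrt{d/n},\qquad \sqrt{24}\,\En_0\approx8.79 .
\label{eq:depth}
\end{equation}
Moreover, with probability tending to one,
\begin{equation}
\max_u|\hat\kappa_T(u)|\ge c\Big[\sqrt{d/n}+\min(T^2,d)\,d/n\Big].
\label{eq:sharp}
\end{equation}
\end{proposition}

The depth guaranteed by \citet{gg2026} has order at most $\sqrt{(\log d)/n}$. Equation \eqref{eq:depth} proves the square-root dependence on $d$ suggested by their numerical fit.

By \eqref{eq:sharp}, neither term in the two-sided bound can be improved. When $T=\infty$ and $d\ll n\ll d^3$, the normalized deviation in \eqref{eq:exact} is unbounded, whereas $Z/\sqrt d$ is bounded. Theorem~\ref{thm:exact} therefore cannot come from a uniform approximation of the criterion. Its proof shows instead that some near-optimal direction avoids all the spikes created by individual observations.

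\section{The recovery law}
\label{sec:law}

This section concerns the balanced model. Let $\hat u$ be a global minimizer of the criterion and $\hat\theta$ its standardized angle.

\begin{theorem}[Matching finite-sample bounds]
\label{thm:rate}
Let $T=\infty$.
\begin{enumerate}
\item[(a)] If $n\ge CL/\ks^2$ and $\log(1/\delta)\le n^{1/3}$, then with probability at least $1-\delta$,
\[
\tan\hat\theta\le\frac C{|\ks|}\sqrt{\frac{(1-\rho)L}n}.
\]
\item[(b)] For each $\eta\in(0,1)$ there is $c_\eta>0$ such that the angle $\theta$ of every equivariant estimator satisfies, with probability at least $1-\eta$,
\[
\sin\theta\ge c_\eta\min\bigg\{1,\frac1{|\ks|}\sqrt{\frac{(1-\rho)d}n}\bigg\}.
\]
This includes $\hat u$ whenever $n>3d$.
\end{enumerate}
\end{theorem}

Part (b) holds for each individual model, including those in which the covariance reveals the discriminant. The two-point argument of \citet{gg2026} compares laws with different second moments, which are too easy to distinguish. An equivariant procedure has the same error as it would on a family with identical second moments, and we apply the lower bound there.

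We now specialize to the \emph{isotropic model} of that paper. Here $\Sigma_1=\Sigma_2=s^2I_r$ and $\mu_1-\mu_2=\Delta e_1$. The columns of $\Gt$ are orthogonal, the first has length $\varsigma$ (the gain), and the others have length one. With $V_\varsigma=1+\varsigma^2(s^2+\Delta^2/4)$,
\begin{equation}
\rho=\frac{\Delta^2\varsigma^2}{4V_\varsigma},\qquad |\ks|=\frac{\Delta^4\varsigma^4}{8V_\varsigma^2}.
\label{eq:gain}
\end{equation}

\begin{corollary}[Necessary and sufficient sample size]
\label{cor:nstar}
In the isotropic model with $\varsigma=1$, $\Ssp=\Rsp$ and $T=\infty$, suppose that
\[
n\ge C\,\frac{d+\log(1/\delta)}{\ks^2\sin^2\theta_0}\qquad\text{and}\qquad n\ge\log^3(1/\delta).
\]
Then $\angle(\hat u,u_\star)\le\theta_0$ with probability at least $1-\delta$. If instead $\theta_0\le c$ and $3d<n\le cd/(\ks^2\sin^2\theta_0)$, that event has probability at most $1/10$.
\end{corollary}

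In high dimension the constants can be computed.

\begin{theorem}[Exact recovery law]
\label{thm:law}
Let $d\to\infty$, $n/d\to\infty$ and $n\ks^2/d\to\Lambda\in[0,\infty]$. The following limits hold in probability.
\begin{enumerate}
\item[(i)] If $\Lambda<\Lambda_c$ and $T$ is admissible, then $\hat\theta\to\pi/2$.
\item[(ii)] If $\Lambda_c<\Lambda<\infty$ and $T$ is admissible, then $\hat\theta\to\theta_\Lambda$, the unique solution in $(0,\theta_c)$ of
\begin{equation}
\Lambda\cos^4\theta\,\sin^2\theta=6 .
\label{eq:law}
\end{equation}
\item[(iii)] If $\Lambda=\infty$ and $T=\infty$, then
\[
\frac{n\ks^2}{d\,\nu(\rho)}\,\hat\theta^{\,2}\to1,\qquad \nu(\rho)=6-18\rho^2+16\rho^3-4\rho^4 .
\]
\end{enumerate}
\end{theorem}

In (i) and (ii) the separation $\rho$ necessarily tends to zero. Part (iii) allows any separation, and agrees with \eqref{eq:law} at small angles because $\nu(0)=6$.

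\begin{corollary}[Gain threshold]
\label{cor:gain}
In the isotropic model, fix $s$, $\Delta$ and $\theta_0\in(0,\pi/2)$, and let $T=\infty$, $d\to\infty$ and $n/d\to\infty$. Take either $\Ssp=\Rsp$ and $\alpha=\sqrt{1+s^2}$, or $\Ssp=\Rb^p$ with $r=o(p)$ and $\alpha=1$. Put $\theta_1=\min\{\theta_c,\arctan(\alpha\tan\theta_0)\}$ and
\[
\varsigma_{\mathrm{KPP}}=\frac1\Delta\bigg(\frac{384}{\cos^4\theta_1\sin^2\theta_1}\cdot\frac dn\bigg)^{1/8}.
\]
At gain $\varsigma=a\,\varsigma_{\mathrm{KPP}}$, the probability that $\angle(\hat u,u_\star)\le\theta_0$ tends to $1$ for fixed $a>1$ and to $0$ for fixed $a\in(0,1)$.
\end{corollary}

Replacing kurtosis by another location- and scale-invariant projection index cannot improve the limiting angle.

\begin{proposition}[Optimality among equivariant estimators]
\label{prop:opt}
In cases (i) and (ii) of Theorem~\ref{thm:law}, with $\theta_\Lambda=\pi/2$ in case (i), the angle $\theta$ of every equivariant estimator satisfies
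\[
\limsup\ \Eb\cos^4\theta\le\cos^4\theta_\Lambda .
\]
This holds even if the estimator is given $\rho$. The minimum-kurtosis direction attains equality.
\end{proposition}

\section{Related work}
\label{sec:related}

\paragraph{Kurtosis-based discriminant estimation.}
The closest work is \citet{gg2026}, from which we take the model, the clipped criterion and the questions. Kurtosis was developed as a clustering index by \citet{pena2001}. \citet{radojicic2021} prove asymptotic normality of the kurtosis-based discriminant at fixed dimension and fixed separation. Theorem~\ref{thm:law}(iii) shows that, for balanced weights, the error predicted by such a linearization stays correct whenever $n\ks^2/d\to\infty$. Parts (i) and (ii) describe how it breaks down.

\paragraph{Uniform estimation of moments.}
\citet{acs2025} give sharp two-sided bounds for sample moment tensors, of order $\sqrt{d/n}+d^2/n$ for isotropic fourth moments. \citet{tang2026} obtain this order for sample cumulants, and attain the minimax order $\sqrt{d/n}$ by truncating at a level of order $\sqrt{\log(n/d)}$. \citet{mendelson2021} shows that lower estimates for empirical moments need only linearly many observations. Theorem~\ref{thm:conc} should be read as a version of these results for the centered, normalized and clipped criterion. Its proof borrows Mendelson's idea of integrating uniform estimates of tail probabilities, and the control of large coordinates through submatrix norms used by \citet{alpt2010}. These results leave constants unspecified, so they do not locate a recovery transition.

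\paragraph{High-dimensional projection pursuit.}
\citet{bickel2018} study which projections of Gaussian data exist when $n$ is comparable to $d$. In that regime, \citet{mz2024} and \citet{hss2026} describe the projections reached by message passing and by Lipschitz algorithms. We treat the global optimum, with a planted signal and an unbounded index, on the scale $\sqrt{d/n}\to0$.

\paragraph{Spiked tensors and universality.}
The constants $\lambda_c$ and $q(\lambda)$, the jump, and the optimality of maximum likelihood in the Gaussian tensor model are results of \citet{jlm2020} and \citet{lesieur2017}. Our contribution is the reduction of sample kurtosis to that model. Parallels between tensor PCA and non-Gaussian component analysis appear, at the level of rates, in \citet{dudeja2024}. Lindeberg replacement applied to a soft maximum is due to \citet{chatterjee2005}, and soft maxima underlie the approximation of empirical suprema by \citet{cck2014}. The likelihood expansion behind Proposition~\ref{prop:opt} follows the channel-universality argument of \citet{kxz2016}.

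\paragraph{Mixtures with unknown covariance.}
\citet{davis2021} study affine-invariant clustering and its computational cost. \citet{bui2026} obtains minimax rates for the mixing measure from hard families with a common total covariance. Theorem~\ref{thm:rate}(b) uses a family of the same kind, and equivariance turns the minimax bound into a statement about a fixed model.

\section{Discussion and limitations}
\label{sec:limits}

The $\varsigma^{-8}$ cost of a fourth-moment search is real, and it is shared by every equivariant method. Such methods discard the covariance, and at weak separation the fourth cumulant carries, to first order, all the information that remains. Principal components can do better because they are not equivariant.

\citet{gg2026} measure a search-dimension exponent of $0.325$, well above $1/8$. Corollary~\ref{cor:gain} shows that this cannot persist at weak gain and large dimension. By \eqref{eq:gain}, the curve $|\ks|=c\sqrt{d/n}$ has local exponent $V_\varsigma/8$ in $d$, and their measured gains are of order one. This suggests a partial explanation, but we prove nothing about their finite grid.

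The exact constants require both $d\to\infty$ and $n/d\to\infty$. Otherwise we have only the bounds of Theorems~\ref{thm:conc} and~\ref{thm:rate}. We do not track the dependence on $K$ or determine the limit at $\Lambda=\Lambda_c$. The recovery results assume two balanced components with a common covariance, and Theorems~\ref{thm:rate} and~\ref{thm:law}(iii) are proved only without clipping. All results concern global minimizers and give no guarantee for gradient descent.

\appendix

\section{Proofs}
\label{app:proofs}

Write $P$ for the law of $X$ and $P_n$ for the empirical measure of $X_1,\dots,X_n$. When a function has data-dependent parameters, $P$ integrates with those parameters held fixed. Put
\[
\eps=\sqrt{L/n},\qquad \ell=\log(1/\eps),\qquad R=A\sqrt\ell,
\]
where $A\ge2$ is a large constant depending only on $K$. The condition $n\ge CL$ makes $\eps$ as small as needed, and in particular $\ell\ge1$. Dividing $\delta$ among a bounded number of events changes $L$ by a bounded factor, and we do so without comment.

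\subsection{Lemma~\ref{lem:tails} (scale-free tails)}

Given component $k$, the projection $x=\ip wX$ has the law of $a_k+b_kg$ with $g\sim\NPDF(0,1)$, and $\sum_k\pi_k(a_k^2+b_k^2)=1$. By Cauchy--Schwarz, $x^2\le(1+g^2)/\min_k\pi_k$. Hence $\Eb e^{x^2/K^2}\le\sqrt2\,e^{1/4}<2$, and Markov's inequality gives the claim. \hfill$\square$

\subsection{Three auxiliary estimates}

\begin{lemma}[Small sets]
\label{lem:vc}
Let $\mathcal H$ be a class of sets of VC dimension at most $Cd$. With probability at least $1-\delta$,
\[
|P_n(H)-P(H)|\le C\big(\eps P(H)^{1/4}+\eps^2\ell\big)\qquad\text{for all }H\in\mathcal H .
\]
\end{lemma}

We use this only for semialgebraic families, for which measurability causes no difficulty.

\begin{proof}
Combine the expectation bound of \citet[Proposition~2.1]{gine2001} with Talagrand's inequality \citep{bousquet2002}. For $a\in(0,1]$, with probability at least $1-e^{-t}$,
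\[
\sup_{H\in\mathcal H:\,P(H)\le a}|P_n(H)-P(H)|\le C\bigg[\sqrt{\frac{a\,(d\log(e/a)+t)}n}+\frac{d\log(e/a)+t}n\bigg].
\]
Apply this with $a=e^{-j}$ and $t=\log(1/\delta)+j+1$, for $0\le j\le J=\lceil2\ell\rceil$. The failure probabilities sum to less than $\delta$, and the $j$th bound is at most $C(\eps\sqrt{(j+1)e^{-j}}+\eps^2\ell)$. Given $H$, take the largest $j\le J$ with $P(H)\le e^{-j}$. If $j<J$, the square root is at most $CP(H)^{1/4}$. If $j=J$, it is at most $C\eps\sqrt\ell$.
\end{proof}

\begin{lemma}[Large projections]
\label{lem:large}
If $A$ is large enough, then with probability at least $1-\delta$,
\[
\sum_i\ip w{X_i}^2\,\mathbf 1\{|\ip w{X_i}|>R/2\}\le CL\qquad\text{for all unit }w .
\]
\end{lemma}

\begin{proof}
A $k\times d$ matrix with independent isotropic sub-Gaussian rows has squared norm at most $C(k+d+t)$ with probability $1-2e^{-t}$ \citep[Theorem~4.6.1]{vershynin2018}. Take a union bound over $k$ and over index sets $I$ of size $k$. With probability $1-\delta$, for all $I$ and all unit $w$,
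\[
\sum_{i\in I}\ip w{X_i}^2\le C_1\big(L+k\log(en/k)\big)\le2C_1(L+k\ell).
\]
The last step uses $k\log(eL/k)\le L$ and $\log(n/L)=2\ell$. Let $I$ index the nonzero terms in the statement and let $S$ be their sum. Then $k\le4S/R^2$, so $S\le2C_1L+8C_1S/A^2$. It suffices to take $A^2\ge16C_1$.
\end{proof}

\begin{lemma}[Replacement]
\label{lem:lind}
Let $f_1,\dots,f_n$ and $f_1',\dots,f_n'$ be independent copies of two continuous random fields $f$ and $f'$ on a compact set, with integrable sup norms. Let $\mu$ be a probability measure on that set, possibly random but independent of these fields. Put $\omega(f)=\sup_{w,w'}\Eb|f(w)|^3e^{|f(w)|+|f(w')|}$. Then
\begin{multline*}
\frac1n\Big|\Eb\log\!\int e^{\sum_if_i}d\mu-\Eb\log\!\int e^{\sum_if_i'}d\mu\Big|
\le\sup_w|\Eb f(w)-\Eb f'(w)|\\
+\sup_{w,w'}|\Eb f(w)f(w')-\Eb f'(w)f'(w')|+2\omega(f)+2\omega(f').
\end{multline*}
\end{lemma}

\begin{proof}
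Replace the fields one at a time. Let $\langle\cdot\rangle$ denote the average under $\mu$ tilted by all fields other than the one being replaced. This measure is independent of the two fields being exchanged. For $t\in[0,1]$, the third derivative of $t\mapsto\log\langle e^{tf}\rangle$ is a tilted third central moment. By Jensen's inequality, its absolute value is at most
\[
8\,\frac{\langle|f|^3e^{tf}\rangle}{\langle e^{tf}\rangle}\le8\,\langle|f|^3e^{|f|}\rangle\langle e^{|f|}\rangle .
\]
Thus $\log\langle e^f\rangle=\langle f\rangle+\frac12(\langle f^2\rangle-\langle f\rangle^2)$, up to a remainder of mean absolute value at most $2\omega(f)$. Take expectations and subtract the same expansion for $f'$.
\end{proof}

\subsection{Theorem~\ref{thm:conc} (uniform concentration)}

We prove a decomposition that also serves for Theorem~\ref{thm:exact}.

\begin{lemma}[Bounded process plus nonnegative remainder]
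\label{lem:decomp}
Let $n\ge CL$. With probability at least $1-\delta$, the following holds for all unit $w$, all admissible $T$ and all $B\in[0,\sqrt\ell\,]$. With $x=\ip wX$,
\begin{equation}
\hat\kappa_T(w)-\kappa(w)=(P_n-P)\,\psi_w(\varphi_B(x))+\Omega(w)+O(\err_B),
\qquad \err_B=\eps e^{-cB^2}+\eps^2\ell^3,
\label{eq:decomp}
\end{equation}
where $\Omega$ does not depend on $B$ and satisfies
\begin{equation}
0\le\Omega(w)\le C\eps^2\min(T^2,L),\qquad \Omega(w)\le32\,P_nx^4\mathbf 1\{|x|>R/2\}.
\label{eq:Omega}
\end{equation}
\end{lemma}

Theorem~\ref{thm:conc} is the case $B=0$, in which the first term of \eqref{eq:decomp} vanishes and $\err_0\le C\eps$.

To prove the lemma, work on the event where Lemma~\ref{lem:vc} holds for halfspaces, Lemma~\ref{lem:large} holds, and $\|P_nX\|\le C\eps$. The last bound is the usual estimate for a sub-Gaussian mean. Put $\bar x=P_nx$, so that $|\bar x|\le C\eps\le1/2$.

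In standardized units, the clipping level in direction $u$ is $\tau=T/\|\Sigma^{1/2}u\|$. The variance of $u^\top\yt$ lies in $[1,4\sigma^2]$, so admissibility gives $2\sqrt\ell\le\tau\le T$. Set $\tau_0=\min(\tau,R)\ge2\sqrt\ell$. For $j\in\{2,4\}$, define
\[
b_j=P_n\varphi_{\tau_0}(x-\bar x)^j,\qquad
e_j=P_n\big[\varphi_\tau(x-\bar x)^j-\varphi_{\tau_0}(x-\bar x)^j\big]\ge0 .
\]
Then $\hat\kappa_T+3=(b_4+e_4)/(b_2+e_2)^2$.

\paragraph{Step 1: bias.}
If $|x-\bar x|>\tau_0$, then $|x|>\tau_0/\sqrt2$. Admissibility gives
\[
P(|x|>\tau/\sqrt2)\le2e^{-T^2/4\sigma^2}\le2\eps^4 .
\]
For large $A$, Lemma~\ref{lem:tails} gives $P(|x|>R/2)\le2\eps^4$. By Cauchy--Schwarz,
\begin{equation}
Px^4\mathbf 1\{|x|>R/2\}\le C\eps^2,
\label{eq:poptail}
\end{equation}
and likewise
\[
P\varphi_{\tau_0}(x-\bar x)^j=P(x-\bar x)^j+O(\eps^2)=m_j-j\bar x\,m_{j-1}+O(\eps^2).
\]
Here $m_1=0$ and $m_2=1$.

\paragraph{Step 2: the bulk.}
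Let $f$ be Lipschitz with $f'=0$ outside $[-2R,2R]$. Integrate the halfspace bound against the identity
\[
f(x)-f(0)=\int_0^\infty f'(t)\mathbf 1\{x>t\}\,dt-\int_{-\infty}^0f'(t)\mathbf 1\{x<t\}\,dt .
\]
This gives, simultaneously for all such $f$ and all $w$,
\begin{equation}
|(P_n-P)f(x)|\le C\int_{-2R}^{2R}|f'(t)|\big(\eps e^{-ct^2}+\eps^2\ell\big)\,dt .
\label{eq:integrate}
\end{equation}
Take $f(t)=\varphi_{\tau_0}(t-\bar x)^j-\varphi_B(t)^j$. For $|t|<B$ neither term is clipped, and $|f'(t)|\le C\eps(1+t^2)$. Elsewhere $|f'(t)|\le C(1+|t|^3)$. Hence $(P_n-P)f(x)=O(\err_B)$.

The same bound holds for $f=\varphi_R-\varphi_B$. Since $|x-\varphi_R(x)|\le x^2\mathbf 1\{|x|>R\}$, Lemma~\ref{lem:large} and \eqref{eq:poptail} then give $\bar x=(P_n-P)\varphi_B(x)+O(\err_B)$. Together with Step~1,
\begin{equation}
\begin{aligned}
b_2&=1+(P_n-P)\varphi_B(x)^2+O(\err_B),\\
b_4&=m_4+(P_n-P)\big[\varphi_B(x)^4-4m_3\varphi_B(x)\big]+O(\err_B).
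\end{aligned}
\label{eq:bulk}
\end{equation}
The case $B=0$ shows that $b_j=m_j+O(\eps)$.

\paragraph{Step 3: large projections.}
An observation contributes to $e_j$ only if $|x-\bar x|>R$. For such an observation, $|x|>R/2$ and $|x-\bar x|\le2|x|$, and Lemma~\ref{lem:large} gives $x^2\le CL$. Using that lemma again for the sum,
\[
e_2\le C\eps^2,\qquad
e_4\le P_n\big[4x^2\min(\tau^2,4x^2)\mathbf 1\{|x|>R/2\}\big]\le C\eps^2\min(T^2,L).
\]

\paragraph{Step 4: the ratio.}
Define $\Omega=e_4/(b_2+e_2)^2$. It lies in $[e_4/2,2e_4]$, which proves \eqref{eq:Omega}. Taylor expansion gives
\[
\frac{b_4}{(b_2+e_2)^2}=m_4+(b_4-m_4)-2m_4(b_2-1)+O(\eps^2).
\]
Substituting \eqref{eq:bulk} proves \eqref{eq:decomp}. \hfill$\square$

\subsection{Theorem~\ref{thm:exact} (exact downward deviation)}

Take $\delta=e^{-d}$, so that $\eps^2=2d/n$. Fix $B\ge2$. We first pass to the limit along the sequence and then let $B\to\infty$. Terms written $o(1)$ may depend on $B$, while $C$, $c$ and the constants in $O(\cdot)$ do not. Put
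\[
Y_B(w)=-\sqrt{n/d}\;(P_n-P)\,\psi_w(\varphi_B(\ip wX)).
\]
By Lemma~\ref{lem:decomp}, with probability tending to one and uniformly in $w$,
\begin{equation}
\sqrt{n/d}\,(\kappa-\hat\kappa_T)=Y_B-\sqrt{n/d}\;\Omega+O(e^{-cB^2})+o(1).
\label{eq:YB}
\end{equation}

\paragraph{Step 1: a finite set of directions.}
The moments $m_3$ and $m_4$ are $C$-Lipschitz on the sphere, by H\"older's inequality. Therefore
\[
\big|\psi_w(\varphi_B(\ip wX))-\psi_{w'}(\varphi_B(\ip{w'}X))\big|\le CB^3\big(|\ip{w-w'}X|+\|w-w'\|\big).
\]
Thus $Y_B$ has sub-Gaussian increments of scale $CB^3\|w-w'\|/\sqrt d$. So does $Z/\sqrt d$: under \eqref{eq:cov} this follows from H\"older's inequality, and otherwise it is assumed.

Let $\gamma=B^{-8}$. By Dudley's entropy bound, the expected largest increment of either process over pairs at distance at most $2\gamma$ is at most
\[
CB^3\int_0^{2\gamma}\sqrt{\log(3/t)}\,dt\le CB^3\sqrt\gamma=C/B .
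\]
Partition the sphere into at most $(3/\gamma)^d$ cells of diameter at most $2\gamma$. In each cell that meets $U$, choose a point of $U$ where $h$ is within $\gamma$ of its supremum on that cell. Call the resulting deterministic set $N$. Replacing $U$ by $N$ lowers the suprema of $Y_B+h$ and of $Z/\sqrt d+h$ by nonnegative amounts of mean at most $C/B$.

\paragraph{Step 2: Gaussian replacement.}
For a field $y$, put
\[
F(y)=\frac1{Bd}\log\sum_{w\in N}e^{Bd\,(y(w)+h(w))},\qquad\text{so that}\qquad
0\le F(y)-\max_N(y+h)\le\frac{\log(3/\gamma)}B .
\]
The field $Bd\,Y_B$ is a sum of $n$ independent copies of
\[
f(w)=-B\sqrt{d/n}\,\big[\psi_w(\varphi_B(\ip wX))-P\psi_w(\varphi_B(\ip wX))\big].
\]
The field $B\sqrt d\,Z$ has the law of a sum of $n$ independent copies of $f'=B\sqrt{d/n}\,Z$.

Both $f$ and $f'$ are centered. Since $\|\psi_w(\varphi_B(x))-\psi_w(x)\|_{L^2}\le Ce^{-cB^2}$, their covariances differ by at most $B^2(d/n)(Ce^{-cB^2}+o(1))$. Also $\omega(f)+\omega(f')\le C_B(d/n)^{3/2}$ eventually. Apply Lemma~\ref{lem:lind} with $\mu\propto e^{Bdh}$ on $N$. It gives
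\[
\big|\Eb F(Y_B)-\Eb F(Z/\sqrt d)\big|\le CBe^{-cB^2}+o(1).
\]
Changing one observation changes $\max_N(Y_B+h)$ by at most $CB^4/\sqrt{nd}$. By the Efron--Stein inequality, its variance is at most $CB^8/d\to0$. Consequently
\begin{equation}
\max_N(Y_B+h)=\Eb\sup_U\big(Z/\sqrt d+h\big)+O\Big(\frac{\log B}B\Big)+o_P(1).
\label{eq:netmax}
\end{equation}
Since $\Omega\ge0$, equations \eqref{eq:YB} and \eqref{eq:netmax}, with Step~1 and Markov's inequality, show that the positive part of the difference in \eqref{eq:exact} tends to zero in probability.

\paragraph{Step 3: a near-optimal direction with no large projections.}
For the reverse inequality we need a near-maximizer at which $\Omega=o_P(\eps)$. Given the data, draw $\tilde w\in N$ with probabilities
\[
G(w)\propto e^{Bd\,(Y_B(w)+h(w))}.
\]
Since $|N|\le(3/\gamma)^d$, with conditional probability at least $1-e^{-d}$,
\begin{equation}
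(Y_B+h)(\tilde w)\ge\max_N(Y_B+h)-\frac{1+\log(3/\gamma)}B .
\label{eq:gibbs}
\end{equation}
Each observation contributes at most $CB^5\sqrt{d/n}$ in absolute value to the exponent, and this is eventually at most $1$. Let $G_i$ be the probabilities obtained by deleting the contribution of $X_i$. Then $G\le e^2G_i$, and $G_i$ is independent of $X_i$. By \eqref{eq:poptail},
\[
\Eb\big[\ip{\tilde w}{X_i}^4\mathbf 1\{|\ip{\tilde w}{X_i}|>R/2\}\big]
\le e^2\sum_{w\in N}\Eb G_i(w)\cdot P\ip wX^4\mathbf 1\{|\ip wX|>R/2\}\le C\eps^2 .
\]
Average over $i$ and use \eqref{eq:Omega} and Markov's inequality. This gives $\Omega(\tilde w)=O_P(\eps^2)$, so $\sqrt{n/d}\,\Omega(\tilde w)\to0$ in probability. Now evaluate \eqref{eq:YB} at $\tilde w$, apply \eqref{eq:gibbs} and \eqref{eq:netmax}, and let $B\to\infty$. \hfill$\square$

\subsection{Proposition~\ref{prop:depth} (spurious depth)}

Here $X$ is standard Gaussian and $\psi_w=\mathrm{He}_4-3$, where $\mathrm{He}_4(x)=x^4-6x^2+3$. The covariance \eqref{eq:cov} equals $24\ip w{w'}^4$, so we may take $Z(w)=\sqrt{24}\ip W{w^{\otimes4}}$. Theorem~\ref{thm:exact} with $h=0$, and \eqref{eq:jlm1} with $\lambda=0$, give \eqref{eq:depth}.

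For \eqref{eq:sharp}, take $\delta=e^{-d}$ and put $a=\min(T^2,d)$. When $a\le\sqrt{n/d}$, the claim follows from \eqref{eq:depth}. We may therefore assume $a>\sqrt{n/d}$, so that $a/R^2\to\infty$.

Let $k=\lceil d/a\rceil\le2d/a$. Since $k=o(d)$, the matrix with rows $X_1,\dots,X_k$ has least singular value at least $0.9\sqrt d$ with probability tending to one. Apply its pseudoinverse to the all-ones vector and normalize. This produces a unit $w$ with
\[
\ip w{X_1}=\dots=\ip w{X_k}\ge0.9\sqrt{d/k}\ge0.6\sqrt a .
\]
After centering and clipping at $\tau=T\ge\sqrt a$, these $k$ projections are still at least $\sqrt a/2$. In the notation of the proof of Lemma~\ref{lem:decomp},
\[
e_4\ge\frac kn\Big(\frac{a^2}{16}-R^4\Big)\ge c\,\frac{ad}n .
\]
Hence $\hat\kappa_T(w)\ge c\,ad/n-C\sqrt{d/n}$. A convex combination of this bound and the one from \eqref{eq:depth} gives \eqref{eq:sharp}. \hfill$\square$

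\subsection{Uniqueness of the minimizer}

\begin{lemma}[Uniqueness]
\label{lem:unique}
If $n>3d$, then $\hat\kappa$ almost surely has a unique minimizer up to sign.
\end{lemma}

\begin{proof}
The sample has a density. Almost surely it lies in the open set of configurations with at most $d$ points on any affine hyperplane. On this set, $\hat\kappa(w)$ is smooth jointly in $w$ and the data. Thus $\min_w\hat\kappa(w)$ is locally Lipschitz in the data, and differentiable almost everywhere.

At a point of differentiability, its gradient equals the data gradient of $\hat\kappa(w)$ for every minimizer $w$. The latter is the matrix with rows $\pi(\ip w{X_i})\,w^\top$, where $\pi$ is a cubic polynomial with positive leading coefficient. If this matrix vanished, the sample would lie on three hyperplanes, which is impossible for $n>3d$. So it has rank one, and its row space determines $\pm w$.
\end{proof}

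\subsection{Theorem~\ref{thm:rate}(a) (upper bound)}
\label{app:upper}

Let $\hat w$ be the minimizer in standardized coordinates. The hypothesis on $n$ makes $\eps/\rho^2$ smaller than any prescribed absolute constant.

\paragraph{Step 1: localization.}
Apply Theorem~\ref{thm:conc} to the line spanned by $u_\star$. Since $\log(1/\delta)\le n^{1/3}$, the second term in \eqref{eq:conc} is dominated by the first. Therefore
\begin{equation}
b:=\hat\kappa(v)+3=3-2\rho^2+O(\eps).
\label{eq:b}
\end{equation}
The lower bound of Theorem~\ref{thm:conc} on $\Ssp$ gives $\kappa(\hat w)\le\hat\kappa(v)+C\eps\le\ks+C\eps$. Thus $2\rho^2(1-\cos^4\hat\theta)\le C\eps$, and $\hat\theta\le\pi/4$. We may write $\hat w\propto v+\hat h$, with $\hat h\perp v$ and $\|\hat h\|=\tan\hat\theta\le1$.

\paragraph{Step 2: an exact expansion.}
Let $h=tw$, with $w\perp v$ a unit vector and $0\le t\le1$. Put $a=\xi-P_n\xi$ and $x=\ip wX-P_n\ip wX$. Then
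\begin{equation}
\hat\kappa(v+h)-\hat\kappa(v)=\frac{F(h)}{[P_n(a+tx)^2]^2},\qquad
F(h)=P_n(a+tx)^4-b\,[P_n(a+tx)^2]^2 .
\label{eq:F}
\end{equation}
Let $\mathsf r$ be the residual of the empirical least-squares regression of $a^3$ on $(1,a)$. The slope of this regression is $P_na^4/P_na^2=bP_na^2$. Define
\[
\Gamma=P_n(\mathsf rX^\perp),\qquad
Q=6a^2x^2+4tax^3+t^2x^4=x^2\big(2a^2+(2a+tx)^2\big)\ge0 .
\]
Expanding \eqref{eq:F} gives
\[
F(h)=4\ip\Gamma h+t^2\Big\{P_nQ-b\big[2P_na^2\,P_nx^2+(2P_nax+tP_nx^2)^2\big]\Big\}.
\]
With probability $1-\delta$, the sample covariance of $X$ is within $C\eps$ of the identity \citep[Theorem~4.6.1]{vershynin2018}. The square bracket is then $2+t^2+O(\eps)$. By \eqref{eq:b}, uniformly in $h$,
\begin{equation}
F(h)=4\ip\Gamma h+t^2\Big\{2\rho^2(2+t^2)+(P_nQ-6-3t^2)+O(\eps)\Big\}.
\label{eq:Fexp}
\end{equation}

\paragraph{Step 3: the nonnegative term.}
Treat $w$, $t$, a level $y$ and the two centering constants as free parameters. At a fixed data point, $Q-y$ is a polynomial of degree at most six in these $d+3$ parameters. The sets $\{Q>y\}$ therefore have VC dimension at most $Cd$ \citep{goldberg1995}.

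For unit $w$, $t\le1$ and centering constants of size $O(\eps)$, we have $P(Q>y)\le Ce^{-c\sqrt y}$ and $PQ=6+3t^2+O(\eps)$. Integrate Lemma~\ref{lem:vc} over $0\le y\le y_0=C\ell^2$. Since $Q\ge0$,
\[
P_nQ\ge P\min(Q,y_0)-C(\eps+\eps^2\ell^3)\ge6+3t^2-C\eps .
\]
Hence
\begin{equation}
F(h)\ge4\ip\Gamma h+(4\rho^2-C\eps)\|h\|^2\qquad(h\perp v,\ \|h\|\le1).
\label{eq:Flower}
\end{equation}
Because $F(\hat h)\le0$, it follows that
\begin{equation}
\|\hat h\|\le2\|\Gamma\|/\rho^2 .
\label{eq:hhat}
\end{equation}

\paragraph{Step 4: the gradient.}
Given $\xi_1,\dots,\xi_n$, the vector $\Gamma$ is Gaussian on $v^\perp$ with covariance $(P_n\mathsf r^2/n)I$. Thus $\|\Gamma\|\le C\eps(P_n\mathsf r^2)^{1/2}$ with probability $1-\delta$.

Write $\bar\xi=P_n\xi$. The cubic $a^3$ differs from $(\xi^2-\rho)(\xi-3\bar\xi)$ by an affine function of $\xi$. So $\mathsf r$ is also the regression residual of the latter. By \eqref{eq:balanced},
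\begin{equation}
|\xi^2-\rho|\le\sqrt{1-\rho}\,(2|g|+g^2).
\label{eq:xi}
\end{equation}
Therefore $P_n\mathsf r^2\le C(1-\rho)(1+P_ng^6)$. The $\ell_6$ norm is $1$-Lipschitz, so with probability $1-\delta$,
\[
\Big(\sum_ig_i^6\Big)^{1/6}\le(15n)^{1/6}+\sqrt{2\log(1/\delta)}\le Cn^{1/6}.
\]
Hence $\|\Gamma\|\le C\eps\sqrt{1-\rho}$, and \eqref{eq:hhat} completes the proof. \hfill$\square$

\subsection{Theorem~\ref{thm:rate}(b) (lower bound)}

Let $P_v$ be the law \eqref{eq:balanced}, with $\rho$ fixed. By equivariance, $\theta$ is the angle between $v$ and the estimator applied to $X_1,\dots,X_n$. By equivariance under rotations, its distribution is the same for every $v$.

\paragraph{Step 1: divergence.}
The density of $P_v$ relative to $\NPDF(0,I_d)$ is $e^{\chi(\ip vx)}$, where
\begin{equation}
\chi(t)=-\tfrac12\log(1-\rho)-\frac{\rho(1+t^2)}{2(1-\rho)}+\phi(t),\qquad
\phi(t)=\log\cosh(\gamma t),\quad \gamma=\frac{\sqrt\rho}{1-\rho}.
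\label{eq:chi}
\end{equation}
Let $v'$ make an angle $\vartheta\le\pi/2$ with $v$. Under $P_v$, the projection $\ip{v'}X$ has the law of $\xi$ with $\rho$ replaced by $\rho\cos^2\vartheta$. Both projections have unit variance, so the quadratic terms cancel:
\[
\mathrm{KL}(P_v\|P_{v'})=J(\rho)-J(\rho\cos^2\vartheta),\qquad J(a)=\Eb\,\phi(\sqrt a+\sqrt{1-a}\,g).
\]
Put $H(y)=\Eb\,\phi''(y+\sqrt{1-a}\,g)$. Gaussian integration by parts gives
\[
J'(a)=\frac{\Eb\,\phi'(\sqrt a+\sqrt{1-a}\,g)}{2\sqrt a}-\frac{H(\sqrt a)}2
=\frac1{2\sqrt a}\int_0^{\sqrt a}\big(H(y)-H(\sqrt a)\big)\,dy .
\]
Since $|\phi'|\le\gamma$ and $H\ge0$, the first form gives $J'(a)\le\gamma/(2\sqrt a)$. Since $H$ is even and $|H''|\le2\gamma^4$, the second gives $J'(a)\le\gamma^4a/2$. Integrate the first bound when $\rho\ge1/2$ and the second when $\rho<1/2$. In both cases,
\[
\mathrm{KL}(P_v\|P_{v'})\le\frac{8\rho^4\sin^2\vartheta}{1-\rho}=\frac{2\ks^2\sin^2\vartheta}{1-\rho}.
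\]

\paragraph{Step 2: packing.}
Let $A_0=e^{2/\eta}$ and
\[
t=\min\Big\{\tfrac12,\sqrt{(1-\rho)(d-1)/(8n\ks^2)}\Big\}.
\]
The ball of radius $t$ in $\Rb^{d-1}$ contains at least $A_0^{d-1}$ points $a_j$ at mutual distance at least $t/A_0$. Put $v_j=(\sqrt{1-\|a_j\|^2},a_j)$. The pairwise angles lie in $[t/A_0,\pi/3]$ and have sine at most $2t$. The $n$-sample divergences are therefore at most $d-1$.

An estimate within angle less than $t/(2A_0)$ of $v_j$ identifies $j$. By Fano's inequality and the invariance noted above,
\[
\Pr\Big(\theta<\frac t{2A_0}\Big)\le\frac{d-1+\log2}{(d-1)\log A_0}\le\eta .
\]
Since $d-1\ge d/2$, this proves the claim. \hfill$\square$

\subsection{Theorem~\ref{thm:law} (exact recovery law)}
\label{app:law}

\paragraph{Step 1: reduction to the tensor model.}
Suppose $\Lambda<\infty$. Put $\lambda_n=|\ks|\sqrt{n/(24d)}$, so that $\lambda_n\to\lambda=\sqrt{\Lambda/24}$. Since $n/d\to\infty$, we have $\rho\to0$.

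The vector $X$ differs from the standard Gaussian vector $gv+X^\perp$ by $(\xi-g)v$, and $\|\xi-g\|_{L^8}\to0$. Also $m_3=0$ and $m_4\to3$ uniformly. The covariance in \eqref{eq:cov} is therefore $24\ip w{w'}^4+o(1)$ uniformly, and Theorem~\ref{thm:exact} applies with $Z(w)=\sqrt{24}\ip W{w^{\otimes4}}$. By \eqref{eq:jlm1} and rotation invariance, for each fixed $t\ge0$,
\[
\En_n(t):=\max_w\Big\{\sqrt{\tfrac n{24d}}\,\big(\kappa(w)-\hat\kappa_T(w)\big)+t\ip wv^4\Big\}\longrightarrow\En(t)
\]
in probability. Each $\En_n$ is $1$-Lipschitz.

\paragraph{Step 2: parts (i) and (ii).}
At $t=\lambda_n$, the expression in braces equals $-\sqrt{n/(24d)}\,\hat\kappa_T(w)$. It is thus maximized at $\hat w$. Using $\hat w$ as a candidate at $t=\lambda_n\pm a$ gives
\[
\frac{\En_n(\lambda_n)-\En_n(\lambda_n-a)}a\le\cos^4\hat\theta\le\frac{\En_n(\lambda_n+a)-\En_n(\lambda_n)}a .
\]
Pass to the limit and let $a\downarrow0$. Asymptotically, $\cos^4\hat\theta$ lies between the one-sided derivatives of $\En$ at $\lambda$. When $\lambda=0$, only the upper bound is needed.

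For $\lambda<\lambda_c$ the right derivative is zero, which proves (i). For $\lambda>\lambda_c$, equations \eqref{eq:jlm1} and \eqref{eq:q} give
\[
\lambda=\frac1{2q\sqrt{1-q}},\qquad \En=\frac{4-3q}{2\sqrt{1-q}},\qquad
\frac{d\En}{dq}=\frac{3q-2}{4(1-q)^{3/2}}=q^2\,\frac{d\lambda}{dq}.
\]
Thus $\En'(\lambda)=q^2$ and $\cos^2\hat\theta\to q$. With $q=\cos^2\theta$ and $\Lambda=24\lambda^2$, equation \eqref{eq:q} becomes \eqref{eq:law}. The solution is unique in $(0,\theta_c)$ because $q^2(1-q)$ decreases on $(2/3,1)$. This proves (ii).

At $\lambda=\lambda_c$ the right derivative is $q_c^2$, so the same argument yields
\begin{equation}
\hat\theta\ge\theta_c-o_P(1)\qquad(\Lambda=\Lambda_c).
\label{eq:critical}
\end{equation}

\paragraph{Step 3: the size of the gradient in (iii).}
Now let $\Lambda=\infty$ and $T=\infty$. Use Appendix~\ref{app:upper} with $\log(1/\delta)=\min(d,n^{1/3})$. Then $\delta\to0$, $\eps\asymp\sqrt{d/n}$ and $\eps=o(\rho^2)$.

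The fourth and sixth cumulants of $\xi$ are $-2\rho^2$ and $16\rho^3$. The population residual variance of $\xi^3$ on $(1,\xi)$ is therefore
\[
\Eb\xi^6-(\Eb\xi^4)^2=\nu(\rho)=2(1-\rho)(3+3\rho-6\rho^2+2\rho^3)\ge4(1-\rho).
\]
Recall that $\mathsf r$ is the empirical residual of $(\xi^2-\rho)(\xi-3\bar\xi)$. By \eqref{eq:xi}, all moments of $(\xi^2-\rho)/\sqrt{1-\rho}$ are bounded uniformly in $\rho$. Apply Chebyshev's inequality to the finitely many sample moments entering the regression. This gives
\begin{equation}
P_n\mathsf r^2=(1+o_P(1))\,\nu(\rho),\qquad P_n\mathsf r^4=O_P\big(\nu(\rho)^2\big).
\label{eq:r}
\end{equation}
Put $h_0=-\Gamma/(2\rho^2)$. Given the $\xi_i$, the ratio $n\|\Gamma\|^2/P_n\mathsf r^2$ is chi-squared with $d-1$ degrees of freedom. Hence
\begin{equation}
\|h_0\|^2=(1+o_P(1))\,\frac{d\,\nu(\rho)}{n\ks^2}=o_P(1).
\label{eq:h0}
\end{equation}

\paragraph{Step 4: the criterion at $h_0$.}
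Let $\mathbf X$ be the matrix with rows $X_i^\perp$, let $e\in\Rb^n$ be the unit vector along $(\mathsf r_i)$, and put $w_0=h_0/\|h_0\|$. Then $w_0=-\mathbf X^\top e/\|\mathbf X^\top e\|$. Given the $\xi_i$, the matrix $(I-ee^\top)\mathbf X$ is independent of $\mathbf X^\top e$. After adding an auxiliary Gaussian coordinate along $e$, we can write
\[
\mathbf Xw_0=g'+\beta e,
\]
where $g'\sim\NPDF(0,I_n)$ is independent of the $\xi_i$ and $\beta=O_P(\sqrt d)$.

By \eqref{eq:r}, the empirical $L^4$ norm of $\beta e$ is $O_P(\sqrt{d/n})=O_P(\eps)$. By H\"older's and Chebyshev's inequalities, in direction $w_0$ the moments $P_na^2x^2$, $P_nax^3$ and $P_nx^4$ equal $1$, $0$ and $3$ up to $O_P(\eps)$. Equation \eqref{eq:Fexp} now gives
\[
F(h_0)=-(1+o_P(1))\,4\rho^2\|h_0\|^2 .
\]

\paragraph{Step 5: conclusion of (iii).}
By \eqref{eq:hhat}, $\|\hat h\|\le4\|h_0\|$. The denominators in \eqref{eq:F} are thus $1+o_P(1)$ at both $\hat h$ and $h_0$. Minimality of $\hat h$ and \eqref{eq:Flower} imply
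\[
(1-o(1))\|\hat h\|^2-2\ip{h_0}{\hat h}\le-(1+o_P(1))\|h_0\|^2 .
\]
Therefore $\|\hat h-h_0\|=o_P(\|h_0\|)$. Since $\tan\hat\theta=\|\hat h\|$, equation \eqref{eq:h0} proves (iii). \hfill$\square$

\subsection{Corollaries~\ref{cor:nstar} and~\ref{cor:gain}}

For $\Ssp=\Rsp$, the matrix $\Sigma$ has eigenvalue $V_\varsigma$ along $u_\star$ and $1+s^2$ on its orthogonal complement. Hence
\begin{equation}
\tan\hat\theta=\sqrt{(1+s^2)/V_\varsigma}\ \tan\angle(\hat u,u_\star).
\label{eq:convert}
\end{equation}
At $\varsigma=1$ the factor is $\sqrt{1-\rho}$. Theorem~\ref{thm:rate}(a) then gives $\tan\angle(\hat u,u_\star)\le C\sqrt{L/n}/|\ks|$. Part (b) gives $\tan\angle(\hat u,u_\star)\ge c\min\{1,\sqrt{d/n}/|\ks|\}$ with probability at least $9/10$. These two bounds prove Corollary~\ref{cor:nstar}.

In Corollary~\ref{cor:gain} we have $\varsigma\to0$ and $V_\varsigma\to1$. For $\Ssp=\Rsp$, the factor in \eqref{eq:convert} tends to $\alpha$. For $\Ssp=\Rb^p$, equivariance shows that the component of $\hat w$ orthogonal to $v$ has a uniformly distributed direction. All but $r=o(p)$ eigenvalues of $\Sigma$ equal one and the rest are bounded, so the corresponding factor tends to $1$ in probability.

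By \eqref{eq:gain}, $\ks^2\sim\Delta^8\varsigma^8/64$. At $\varsigma=a\,\varsigma_{\mathrm{KPP}}$ this gives
\[
\Lambda=\frac{6a^8}{\cos^4\theta_1\sin^2\theta_1}.
\]
The function $\cos^4\theta\sin^2\theta$ increases on $(0,\theta_c]$ and equals $6/\Lambda_c$ at $\theta_c$. If $a>1$, Theorem~\ref{thm:law}(ii) gives a limit $\theta_\Lambda<\theta_1$, and recovery succeeds.

If $a<1$ and $\Lambda<\Lambda_c$, recovery fails by part (i). If $a<1$ and $\Lambda\ge\Lambda_c$, then $\theta_1=\arctan(\alpha\tan\theta_0)<\theta_c$. In that case part (ii) or \eqref{eq:critical} shows that $\hat\theta$ exceeds $\theta_1$ by a fixed amount with probability tending to one. \hfill$\square$

\subsection{Proposition~\ref{prop:opt} (optimality)}

The risk of an equivariant estimator does not depend on $v$, so we may take $v$ uniform on the sphere. For any unit vector $\hat v$ computed from $X_{1:n}$, Cauchy--Schwarz gives
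\begin{equation}
\Eb\ip{\hat v}v^4=\Eb\big\langle\hat v^{\otimes4},\Eb[v^{\otimes4}\mid X_{1:n}]\big\rangle
\le\Big(\Eb\big\|\Eb[v^{\otimes4}\mid X_{1:n}]\big\|^2\Big)^{1/2}.
\label{eq:cs}
\end{equation}
With $\lambda_n$ and $\lambda$ as in Appendix~\ref{app:law}, it suffices to show that the expectation under the root has upper limit at most $q(\lambda)^4$.

\paragraph{Step 1: the likelihood of one observation.}
For all real $y$, $\log\cosh y=y^2/2-y^4/12+O(y^6)$. Substituting in \eqref{eq:chi} gives, for $\rho\le1/2$,
\[
\chi(t)=-\frac{\rho^2}{12}\mathrm{He}_4(t)+O\big(\rho^3(1+t^6)\big),\qquad |\chi(t)|\le C\rho(1+t^2).
\]
Put $a=\rho^4/6=\ks^2/24$ and $f(w)=\chi(\ip wX)$. Let $\Eb_0$ denote expectation for standard Gaussian $X$. Then $\Eb_0f(w)f(w')=a\ip w{w'}^4+O(\rho^5)$. The identity $\Eb_0e^{f(w)}=1$ gives $\Eb_0f(w)=-a/2+O(\rho^5)$. Since $P_v$ has density $e^{f(v)}$, for small $\rho$ we obtain, under $P_v$,
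\[
\Eb f(w)=a\big(\ip wv^4-\tfrac12\big)+O(\rho^5),\qquad
\Eb f(w)f(w')=a\ip w{w'}^4+O(\rho^5),\qquad \omega(f)=O(\rho^6).
\]
The same three estimates hold for $f'(w)=\sqrt a\,\ip W{w^{\otimes4}}+a(\ip wv^4-\frac12)$.

\paragraph{Step 2: free energies.}
Introduce an additional observation $Y_t=\sqrt{td}\,v^{\otimes4}+W$, with noise independent of the sample. Its log-likelihood is $H_t(w)=\sqrt{td}\,\ip{Y_t}{w^{\otimes4}}-td/2$. With $dw$ the uniform probability measure, define
\[
\Psi_d(t)=\frac1d\,\Eb\log\!\int e^{H_t(w)}dw,\qquad
\Phi_n(t)=\frac1d\,\Eb\log\!\int e^{H_t(w)+\sum_i\chi(\ip w{X_i})}dw .
\]
Apply Lemma~\ref{lem:lind} conditionally on $v$, with $\mu\propto e^{H_t}dw$. Since $na=\lambda_n^2d$, adding $n$ independent copies of $f'$ to $H_t$ produces a field with the law of $H_{t+\lambda_n^2}$. Therefore
\[
\Phi_n(t)=\Psi_d(t+\lambda_n^2)+O(n\rho^5/d)=\Psi_d(t+\lambda_n^2)+o(1).
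\]

\paragraph{Step 3: differentiation.}
The I-MMSE identity \citep{gsv2005} gives
\[
2\Psi_d'(t)=\Eb\big\|\Eb[v^{\otimes4}\mid Y_t]\big\|^2,\qquad
2\Phi_n'(t)=\Eb\big\|\Eb[v^{\otimes4}\mid X_{1:n},Y_t]\big\|^2 .
\]
Both derivatives are nondecreasing in $t$. For fixed $t>0$,
\[
\Phi_n'(0)\le\frac{\Phi_n(t)-\Phi_n(0)}t
=\frac{\Psi_d(\lambda_n^2+t)-\Psi_d(\lambda_n^2)}t+o(1)\le\Psi_d'(\lambda^2+2t)+o(1).
\]
Apply \eqref{eq:jlm2} and let $t\downarrow0$. Since $q$ is continuous away from $\lambda_c$, we obtain $\limsup2\Phi_n'(0)\le q(\lambda)^4$. By \eqref{eq:cs}, $\limsup\Eb\cos^4\theta\le q(\lambda)^2=\cos^4\theta_\Lambda$. Equality for the minimum-kurtosis direction follows from Theorem~\ref{thm:law} and bounded convergence. \hfill$\square$

\end{document}
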